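# The Stability Condition of Linear Q-learning as a Computational Threshold: Finite-Time Bounds and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with linear function approximation converges under a known condition on the sampling policy. For uniform sampling over $m$ actions and discount factor $\gamma$, this condition holds for all features exactly when $\gamma^2m<1$. We show that, under a standard hardness assumption for planted constraint satisfaction, the same inequality marks a jump in the sample complexity of *all* polynomial-time algorithms.

In our setting the optimal Q-function is linear, with bounded weights, in $d$-dimensional features of bounded $\ell_1$ norm. The parameters $m$ and $\gamma$, the mixing time, and a sufficiently small accuracy are fixed while $d$ grows. With unlimited computation, $\tilde O(d)$ transitions suffice to learn a near-optimal policy for every $\gamma$, and Q-learning attains this when $\gamma^2m<1$. When $\gamma^2m>1$, the assumption implies that every polynomial-time learner needs $d^{3/2-o(1)}$ transitions, even with an arbitrary time-varying sampling policy.

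We also give a polynomial-time algorithm that uses $\tilde O(d^{(q-1)/2})$ transitions for any even $q\ge4$ with $\gamma^qm<1$. Under the assumption, the exponent $3/2$ is therefore exact for $m^{-1/2}<\gamma<m^{-1/4}$. The exponent $(q-1)/2$ is also exact whenever $\gamma^{q-2}m$ exceeds a constant depending only on $q$.

## 1 Introduction

Q-learning [23] estimates the optimal state-action value function of a Markov decision process (MDP) from data that need not come from a good policy. On large problems it is combined with function approximation, and then it can diverge [2]. Building on Melo, Meyn and Ribeiro [16], Chen, Zhang, Doan, Maguluri and Clarke [4] gave a condition on the sampling policy under which Q-learning with linear features obeys a finite-time bound. They observed that the condition is restrictive, and proposed relaxing it through time-varying sampling policies.

Later work has clarified the behavior of the recursion itself. Suitable parameter-dependent policies keep it bounded [17], but it can have several equilibria even when the optimal Q-function $Q^*$ lies in the span of the features [15]. Its stability can also be certified through a joint spectral radius [14]. These results leave a more basic question unanswered. Does the condition of [4] reflect a weakness of one algorithm and one Lyapunov function, or does the learning problem itself become harder when the condition fails?

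Existing hardness results concern other regimes. Weisz et al. [24, 25] proved exponential sample lower bounds for linear $Q^*$ when the number of actions grows with the dimension $d$. Kane et al. [11] proved computational lower bounds when the horizon grows with $d$. When the number of actions, the discount factor and the accuracy are fixed, there is no statistical obstacle: exhaustive policy search needs a number of samples nearly linear in $d$ [12].

We study this last regime and obtain three results.

1. We give a finite-time bound for a lifted form of Q-learning that works for every discount factor. For bounded weights and $\ell_1$-bounded features, it runs in polynomial time and uses $\tilde O(d^{(q-1)/2})$ transitions whenever $q\ge4$ is even and $\gamma^qm<1$.
2. Assuming hardness of planted constraint satisfaction, we show for every $m\ge2$ that the best exponent of $d$ attainable in polynomial time jumps from $1$ to $3/2$ at $\gamma^2m=1$. This is exactly where the condition of [4] stops holding for all features. The lower bound allows any time-varying sampling policy.
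3. Under the same assumption, we locate the further jumps, to $5/2,7/2,\dots$, up to factors in $m$ that depend only on the exponent.

The closest phenomena we know of are the $d^{3/2}$ barriers for learning halfspaces over sparse vectors [5] and for tensor completion [3]. Here a barrier of this kind is switched on by the discount factor.

Our upper bound combines $L_q$ analysis of the Bellman operator, as in [19], with techniques for refuting semirandom XOR formulas [1, 9, 10]. Its root-finding step resembles defensive forecasting [22]. Our lower bound starts from the planted model of Feldman, Perkins and Vempala [8], and follows the general strategy of hiding structure by matching moments (see also [6]). The main new step is to construct, for every $\gamma^2m>1$, value functions whose Bellman residuals are uncorrelated with every quadratic function of the values.

## 2 MDP and Q-learning

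Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma)$ with $m\ge2$ actions, $\gamma\in(0,1)$ and $|\mathcal R|\le1$. Let $V_\pi$ be the value function of a policy $\pi$. The function $Q^*$ is the unique solution of
$$Q^*(s,a)=\mathcal R(s,a)+\gamma\,\mathbb E[V^*(s')\mid s,a],\qquad V^*(s)=\max_aQ^*(s,a).$$

Given features $\phi(s,a)\in\mathbb R^d$ and a step size $\epsilon$, Q-learning processes a transition $(s,a,s')$ by
$$\theta\leftarrow\theta+\epsilon\,\phi(s,a)\Big[\mathcal R(s,a)+\gamma\max_{a'}\phi(s',a')^\intercal\theta-\phi(s,a)^\intercal\theta\Big].\tag{1}$$

We work with the following class of problems.

**Assumption 2.1.** *We have $\|\phi(s,a)\|_1\le1$ for all $(s,a)$, and $Q^*=\phi^\intercal\theta^*$ for some $\theta^*$ with $\|\theta^*\|_\infty\le1$.*

**Assumption 2.2.** *Under the uniform policy, the state process is irreducible and aperiodic. It has stationary distribution $\mu$ and mixing time (to total variation distance $1/4$) at most $\tau$.*

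**Remark 2.1.** *Up to scaling, Assumption 2.1 covers sparse bounded features, such as tile coding, with bounded weights. It does not require the span of the features to be closed under the Bellman operator.*

Write $\mathbb E_\mu$ for expectation over $s\sim\mu$ and a uniform action $a$. For functions of $(s,a)$, put $\|f\|_q=(\mathbb E_\mu|f|^q)^{1/q}$. For uniform sampling, the condition of [4] reads
$$\gamma^2\,\mathbb E_\mu\big[\max_{a'}(\phi(s,a')^\intercal\theta)^2\big]<\mathbb E_\mu\big[(\phi(s,a)^\intercal\theta)^2\big]\quad\text{for all }\theta\ne0.\tag{2}$$

Bounding a maximum by a sum gives
$$\mathbb E_\mu\big[\max_{a'}|f(s,a')|^q\big]\le m\|f\|_q^q.\tag{3}$$
Hence (2) holds for all linearly independent features if $\gamma^2m<1$. Otherwise, the indicator of a single state-action pair violates it.

A *learner* follows one trajectory and may choose each action as any function of the past. It sees the states, the rewards, and the features of all actions at each visited state. It *has accuracy $\xi$* if, on every problem satisfying Assumptions 2.1 and 2.2, with probability at least $2/3$ it returns a policy $\hat\pi$ with
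$$\mathbb E_\mu[V^*(s)-V_{\hat\pi}(s)]\le\xi.$$

A learner is *polynomial-time* if both the learner and its output policy run in time polynomial in $d$, for fixed $m,\gamma,\tau,\xi$. Real numbers are read to polynomially many bits. The notation $\tilde O$ hides powers of $\log(2d)$ and constants depending on $m,\gamma,q,\xi$.

## 3 Main Results

Section 3.1 gives the algorithm and its finite-time bound. Section 3.2 gives the lower bound, and Section 3.3 compares the two. The proofs are in the Appendix.

### 3.1 Finite-time analysis of lifted Q-learning

Fix an even $q\ge2$ with
$$\varrho:=\gamma m^{1/q}<1,$$
and put $p=q-1$. By (3), the Bellman operator is a $\varrho$-contraction in $\|\cdot\|_q$. To turn this into a negative drift, we would like to weight the temporal difference by the $p$-th power of the unknown error. We do so by estimating all the powers $Q^*,\dots,(Q^*)^p$ together.

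For $1\le i\le p$, let $\mathcal F_i$ be a compact convex set of degree-$i$ forms in $\phi$. We require that its members are bounded by $1$ on the unit $\ell_1$ ball, and that it contains $(\phi^\intercal\theta)^i$ whenever $\|\theta\|_\infty\le1$. Let $\mathcal F=\prod_i\mathcal F_i$. With independent uniform signs $\sigma_t$, define
$$\mathfrak R_N=\max_i\ \sup_{\|\phi_1\|_1,\dots,\|\phi_N\|_1\le1}\ \frac1N\,\mathbb E\sup_{f\in\mathcal F_i}\sum_{t=1}^N\sigma_tf(\phi_t).$$

For $F\in\mathcal F$, put $F_0=1$ and consider the polynomial
$$z\mapsto\sum_{i=0}^p\binom piF_i(\phi)(-z)^{p-i}.\tag{4}$$
Since $p$ is odd and $(1+\frac1{2p})^p<2$, it changes sign on $[-2p,2p]$. Let $Q_F(\phi)$ be a point of this interval, found by bisection, at which (4) has absolute value at most $\epsilon$. Define
$$\psi_F(\phi)=\Big(\binom pi(-Q_F(\phi))^{p-i}\Big)_{1\le i\le p},$$
$$\Gamma_F(s,a,s')=\mathcal R(s,a)+\gamma\max_{a'}Q_F(\phi(s',a'))-Q_F(\phi(s,a)).$$

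*Lifted Q-learning* starts from any $F^{(0)}\in\mathcal F$. At iteration $k$ it takes $N$ new transitions, with features $\phi_t=\phi(s_t,a_t)$. It then chooses $F^{(k+1)}\in\mathcal F$ to minimize, to within $\epsilon^4$,
$$\frac1N\sum_{t=1}^N\big|F(\phi_t)-F^{(k)}(\phi_t)-\epsilon\,\Gamma_{F^{(k)}}(s_t,a_t,s_t')\,\psi_{F^{(k)}}(\phi_t)\big|^2,\tag{5}$$
where $|\cdot|$ is the Euclidean norm. After $T$ iterations it returns the policy $\hat\pi$ that is greedy for $\hat Q=\frac1T\sum_{k<T}Q_{F^{(k)}}$. For $q=2$, this is a projected batch version of (1).

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $\varrho<1$, and $\epsilon\in(0,1]$. Let the transitions be independent draws from the stationary law of the uniform policy. Then, for a constant $c_q$ depending only on $q$,*
$$\mathbb E\|\hat Q-Q^*\|_q^q\le\frac{c_q}{1-\varrho}\Big(\frac1{\epsilon T}+\epsilon+\frac{\sqrt{\mathfrak R_N}}\epsilon\Big).\tag{6}$$
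*Moreover, the greedy policy $\hat\pi$ of any function $\hat Q$ satisfies*
$$\mathbb E_\mu[V^*-V_{\hat\pi}]\le\frac{2m^{1/q}}{1-\varrho}\|\hat Q-Q^*\|_q\tag{7}$$
*(See Appendix A for the proof).*

The dimension enters (6) only through $\mathfrak R_N$. A small set $\mathcal F$ saves samples, but it may make (5) intractable. The next theorem quantifies this trade-off. On a single trajectory, the algorithms keep one transition in every $\tilde O(\tau)$.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, any fixed accuracy $\xi>0$ is attained from one trajectory of the uniform policy in each of the following cases.*

*(a) If $\gamma^2m<1$, Q-learning (1) with averaged iterates uses $\tilde O(\tau d)$ transitions.*

*(b) For every $\gamma<1$, a learner with unlimited computation uses $\tilde O(\tau d)$ transitions.*

*(c) If $q\ge4$ is even and $\gamma^qm<1$, a polynomial-time version of lifted Q-learning uses $\tilde O(\tau d^{(q-1)/2})$ transitions*

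*(See Appendix B for the proof).*

**Remark 3.1.** *Part (a) is the drift argument of [4, 16], and part (b) is in the spirit of [12]. They serve as benchmarks for part (c) and for the lower bound.*

### 3.2 Lower bounds for polynomial-time learners

We first recall the planted model of [8]. A *clause* on $n$ variables consists of $h$ distinct indices $i_1,\dots,i_h\in[n]$ and signs $\sigma_1,\dots,\sigma_h$. Under an assignment $u\in\{\pm1\}^n$, its *literal values* are $z_j=\sigma_ju_{i_j}$.

Let $\mathcal D$ be a distribution on $\{\pm1\}^h$. A *planted* clause has uniformly random indices, and signs chosen so that $z\sim\mathcal D$. We call $\mathcal D$ *$K$-wise uniform* if all its marginals on at most $K$ coordinates are uniform.

**Assumption 3.1 (order $K$).** *Fix $h$, $\eta>0$, and a $K$-wise uniform distribution $\mathcal D$ with full support. Let $u$ be uniformly random. No polynomial-time algorithm, possibly nonuniform, distinguishes $n^{(K+1)/2-\eta}$ independent planted clauses from as many uniformly random clauses with advantage $1/2$ for all large $n$.*

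**Remark 3.2.** *This is the usual hardness hypothesis for noisy planted constraint satisfaction, of which noisy XOR is a special case. Full support guards against Gaussian elimination. The corresponding lower bound is proved for statistical query algorithms in [8], and for sum-of-squares refutation in [13].*

Our reduction uses a finite-dimensional object that does not depend on $n$. For a convex set $\mathcal B$ of functions, define
$$\mathcal N(\mathcal B)=\operatorname{conv}\big\{\max(f_1+b_1,\dots,f_m+b_m):\ f_a\in\mathcal B,\ b_a\in\mathbb R\big\}.$$
Repeated entries are allowed, so maxima of fewer than $m$ functions are included. Let $\mathrm{Poly}_K$ denote the polynomials of degree at most $K$.

**Definition 3.1.** *A blind system of order $K$ with discount $\beta\in(0,1)$ consists of:*

- *a probability law $P$ on some $\mathbb R^c$, with all moments finite;*
- *a finite set $\mathcal X$ of at least two affine functions on $\mathbb R^c$, not all constant;*
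- *a function $N_x\in\mathcal N(\operatorname{conv}\mathcal X)$ for each $x\in\mathcal X$.*

*With the residuals $r_x=x-\beta N_x$, we require the following.*

*(i) The moments of $P$ up to order $K$ are those of the standard Gaussian.*

*(ii) $\mathbb E_P[r_xg]=0$ for all $x\in\mathcal X$ and $g\in\mathrm{Poly}_K$.*

*(iii) If $g_0,g_x\in\mathrm{Poly}_K$ and $g_0+\sum_xg_xr_x=0$ holds $P$-almost surely, then all these polynomials are zero.*

The functions $x$ play the role of action values that depend on a hidden vector. The identity $x=r_x+\beta N_x$ is their Bellman equation, with rewards $r_x$. Property (ii) says that these rewards are uncorrelated with every low-degree statistic of the hidden vector.

**Theorem 3.3.** *For every even $K\ge2$ there is a constant $C_K$, with $C_2=1$, such that a blind system of order $K$ exists whenever $m\ge2$, $\beta\in(0,1)$ and $\beta^Km>C_K$ (See Appendix C for the proof).*

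**Theorem 3.4.** *Let $K\ge2$ be even and let $\gamma^Km>C_K$. There are $\xi>0$ and $\tau$, depending only on $(m,\gamma,K)$, with the following property. Under Assumption 3.1 of order $K$, for every $\eta>0$, no polynomial-time learner has accuracy $\xi$ using $O(d^{(K+1)/2-\eta})$ transitions (See Appendix D for the proof).*

**Remark 3.3.** *The reduction itself is unconditional, and turns each transition into at most one clause. In the hard problems, the rewards and features are known, and each feature vector has $O(1)$ nonzero entries.*

### 3.3 Discussion

The table collects the exponents of $d$ for sufficiently small fixed accuracy. Optimality in the last column is under Assumption 3.1.

| Regime | Unlimited computation | Polynomial time |
|---|---|---|
| $\gamma^2m<1$ | at most $1$ | at most $1$, by Q-learning |
| $\gamma^4m<1<\gamma^2m$ | at most $1$ | exactly $3/2$ |
| $\gamma^{K+2}m<1$ and $\gamma^Km>C_K$, $K$ even | at most $1$ | exactly $(K+1)/2$ |

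The experiments in [4] show that (2) is not necessary on an individual MDP. As a general guarantee of near-linear sample complexity, however, it cannot be relaxed by any constant factor.

To see this, fix $\eta>0$ and choose $1<\gamma^2m<1+\eta$. By (3), the left side of (2) is then at most $(1+\eta)$ times the right side on every problem. Theorem 3.4 nevertheless applies. It covers target networks, regularization, matrix gains and time-varying sampling policies alike, since they all yield polynomial-time learners.

Three limitations should be noted.

- The accuracy $\xi$ in Theorem 3.4 comes from a qualitative argument and may be very small.
- The lower bound concerns a trajectory, and does not cover simulators that can return to a chosen state.
- We do not determine the exponent at $\gamma^2m=1$, or in the windows $1\le\gamma^Km\le C_K$ for $K\ge4$. In particular, for two actions and $\gamma$ near $1$, our lower bound remains $d^{3/2-o(1)}$.

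## 4 Conclusion

For realizable problems with bounded weights and $\ell_1$-bounded features, and assuming hardness of planted constraint satisfaction, the worst-case stability boundary of Q-learning is also the boundary of efficient learning from nearly $d$ samples. Beyond it that many samples still determine a good policy, but polynomial-time learners need $d^{3/2-o(1)}$. Lifted Q-learning matches this exponent as long as $\gamma^4m<1$. The main remaining problem is the exponent for few actions and a discount factor close to one.

## A Proof of Theorem 3.1

In this appendix, $C$ denotes constants depending only on $q$. Let $F^*=((Q^*)^i)_{1\le i\le p}\in\mathcal F$. Inner products and norms of vector-valued functions are taken in $L_2$ of the stationary law. Note that $|\Gamma_F|\le C$ and $|\psi_F|\le C$.

**Lemma A.1.** *For $F\in\mathcal F$ and $e=Q^*-Q_F$,*
$$\langle\Gamma_F\psi_F,\ F^*-F\rangle\ge(1-\varrho)\|e\|_q^q-C\epsilon.$$

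*Proof.* By the binomial theorem, $\psi_F^\intercal(F^*-F)$ equals $e^p$ minus the value of (4) at $Q_F$. It is therefore within $\epsilon$ of $e^p$.

Put $\bar e(s)=\max_a|e(s,a)|$. The Bellman equation gives
$$\big|\mathbb E[\Gamma_F\mid s,a]-e(s,a)\big|\le\gamma\,\mathbb E[\bar e(s')\mid s,a].$$
Since $s'\sim\mu$, Hölder's inequality and (3) yield
$$\mathbb E[\Gamma_Fe^p]\ge\|e\|_q^q-\gamma\|e\|_q^p\|\bar e\|_q\ge(1-\varrho)\|e\|_q^q.\qquad\square$$

*Proof of Theorem 3.1.* Condition on $F=F^{(k)}$. Let $Z=F+\epsilon\,\mathbb E[\Gamma_F\mid s,a]\,\psi_F$, and let $\tilde F$ be the $L_2$ projection of $Z$ onto $\mathcal F$. Then $\tilde F$ minimizes the expectation of (5).

The loss in (5) is a sum of $p$ terms, each $C$-Lipschitz in one coordinate. By symmetrization and contraction [20, Lemmas 26.2 and 26.9], the expected excess risk of $F^{(k+1)}$ is at most $C\mathfrak R_N+\epsilon^4$. Since $\mathcal F$ is convex, the excess risk is at least $\|F^{(k+1)}-\tilde F\|^2$. Hence
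$$\mathbb E\|F^{(k+1)}-\tilde F\|\le C\sqrt{\mathfrak R_N}+\epsilon^2.$$

Projection is nonexpansive, and $\mathcal F$ has diameter at most $C$. With Lemma A.1, this gives
$$
\begin{aligned}
\mathbb E\|F^{(k+1)}-F^*\|^2&\le\|Z-F^*\|^2+C\big(\sqrt{\mathfrak R_N}+\epsilon^2\big)\\
&\le\|F-F^*\|^2-2\epsilon(1-\varrho)\|Q_F-Q^*\|_q^q+C\big(\sqrt{\mathfrak R_N}+\epsilon^2\big).
\end{aligned}
$$
Summing over $k<T$ and applying Jensen's inequality proves (6).

For (7), let $e=Q^*-\hat Q$ and run $\hat\pi$ from $S_0\sim\mu$. The law of $S_t$ is at most $m^t\mu$, and $V^*(s)-Q^*(s,\hat\pi(s))\le2\bar e(s)$. Therefore
$$\mathbb E_\mu[V^*-V_{\hat\pi}]\le2\sum_{t\ge0}\gamma^t\,\mathbb E\,\bar e(S_t)\le2\sum_{t\ge0}\gamma^tm^{(t+1)/q}\|e\|_q.\qquad\square$$

## B Proof of Theorem 3.2

We first construct the sets $\mathcal F_i$ for part (c). The argument adapts ideas from [1, 9, 10]. Write $p=2h+1$ with $h\ge1$, and put $\bar d=d+1$ and $D=\bar d^{\,h}$. Let $l,a,b$ range over three disjoint index sets of sizes $\bar d,D,D$.

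Let $\mathcal W$ be the set of arrays $W$ for which there are unit vectors $v_l,v_a,v_b,v_{la},v_{lb},v_{ab}$ satisfying
$$W_{lab}=\langle v_l,v_{ab}\rangle=\langle v_{la},v_b\rangle=\langle v_{lb},v_a\rangle,\qquad\langle v_{ab},v_{a'b'}\rangle=\langle v_{ab'},v_{a'b}\rangle.\tag{8}$$

These are linear constraints on a Gram matrix of polynomial size, and the identity matrix satisfies them. Convex quadratic functions can therefore be minimized over $\mathcal W$ in polynomial time. The set $\mathcal W$ contains every product of three sign vectors. By convexity, it contains every product of three vectors with entries in $[-1,1]$.

Let $e_0$ be the unit vector of an added coordinate, and define
$$\mathcal F_i=\big\{\phi\mapsto\langle W,\ \phi^{\otimes i}\otimes e_0^{\otimes(p-i)}\rangle:\ W\in\mathcal W\big\}.\tag{9}$$
Taking $W=(1,\theta)^{\otimes p}$ shows that these sets meet the requirements of Section 3.1.

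**Lemma B.1.** *Let $Z_j$ be independent, mean-zero, symmetric $V\times V$ matrices. Suppose that each $Z_j^2$ is a nonrandom diagonal matrix, and that $\sum_j\operatorname{tr}Z_j^2\le E$ with $E>0$. Then*
$$\mathbb E\max_{X\succeq0,\ \operatorname{diag}X=\mathbf 1}\Big\langle\sum_jZ_j,X\Big\rangle\le C\sqrt{EV\log(2V)}.$$

*Proof.* Put $\Lambda=\sum_jZ_j^2+(E/V)I$ and $Y_j=\Lambda^{-1/2}Z_j\Lambda^{-1/2}$. Then $Y_j^2\preceq(V/E)\Lambda^{-1/2}Z_j^2\Lambda^{-1/2}$. These nonrandom upper bounds sum to at most $(V/E)I$.

The matrix Hoeffding inequality [21, Theorem 1.3] gives
$$\Pr\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le2Ve^{-t^2E/(8V)}.$$
Finally, $\langle\sum_jZ_j,X\rangle\le\|\sum_jY_j\|\operatorname{tr}\Lambda\le2E\|\sum_jY_j\|$. $\square$

**Lemma B.2.** *The sets (9) satisfy $\mathfrak R_N\le C_q'\big(\bar d^{\,p/2}\log(2d)/N\big)^{1/4}$, where $C_q'$ depends only on $q$.*

*Proof.* The tensors paired with $W$ in (9) have $\ell_1$ norm at most one, so they are convex combinations of signed coordinate tensors. By Jensen's inequality, it suffices to bound
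$$\mathbb E\sup_W\sum_{t=1}^N\sigma_tW_{l_ta_tb_t}$$
for arbitrary index triples. Put $\ell=\log(2d)$ and fix an integer $g\ge1$.

For each $l$, regard the pairs $(a_t,b_t)$ with $l_t=l$ as the edges of a bipartite multigraph. Remove matchings of size $g$ for as long as possible. The remaining edges have a vertex cover of size at most $2g$.

*Remaining edges.* Write each term as $\langle v_{la},v_b\rangle$ or $\langle v_{lb},v_a\rangle$, pairing $l$ with an endpoint in the cover. In total, at most $2g\bar d+2D$ vectors occur, and their number is polynomial in $d$. Lemma B.1, with one matrix per edge, bounds this contribution by $C\sqrt{N(g\bar d+D)\ell}$.

*Removed edges.* There are at most $N/g$ matchings $B$. By (8) and Cauchy–Schwarz, their contribution is at most
$$\sum_B\Big|\sum_{t\in B}\sigma_tv_{a_tb_t}\Big|\le\sqrt{\frac Ng\Big(N+\sum_B\sum_{s\ne t\in B}\sigma_s\sigma_t\langle v_{a_sb_t},v_{a_tb_s}\rangle\Big)}.$$

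Let $Z_B$ have the entry $\sigma_s\sigma_t$ in row $(a_s,b_t)$ and column $(a_t,b_s)$, for all $s\ne t$ in $B$. Since $B$ is a matching, each row has at most one nonzero entry. Lemma B.1 therefore applies with $E=Ng$ and $V=D^2$.

Combining the two parts,
$$\mathfrak R_N\le C\Big[\sqrt{\frac{(g\bar d+D)\ell}N}+\frac1{\sqrt g}+\Big(\frac{D^2\ell}{Ng}\Big)^{1/4}\Big].$$
Write $N=\kappa D\sqrt{\bar d}\,\ell$. We may assume $\kappa\ge1$, since $\mathfrak R_N\le1$. The choice $g=\lceil D\sqrt{\kappa/\bar d}\,\rceil$ makes each term $O(\kappa^{-1/4})$. $\square$

*Proof of Theorem 3.2.* Suppose first that the transitions are independent and stationary.

(a) Let $\varrho=\gamma\sqrt m$, $\theta_0=0$ and $e_k=Q^*-\phi^\intercal\theta_k$. As in Lemma A.1, the temporal difference $\Gamma$ satisfies $\mathbb E[\Gamma e_k\mid\theta_k]\ge(1-\varrho)\|e_k\|_2^2$. It also satisfies $\mathbb E[\Gamma^2\mid\theta_k]\le8+8\|e_k\|_2^2$. For $\epsilon\le(1-\varrho)/8$, it follows that
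$$\mathbb E|\theta_{k+1}-\theta^*|^2\le\mathbb E|\theta_k-\theta^*|^2-\epsilon(1-\varrho)\,\mathbb E\|e_k\|_2^2+8\epsilon^2.$$
Since $|\theta^*|^2\le d$, the Q-function of the average of $T$ iterates has mean square error at most $(d/(\epsilon T)+8\epsilon)/(1-\varrho)$.

(b) Choose an even $q$ with $\varrho<1$, and let $\mathcal F_i=\operatorname{conv}\{(\phi^\intercal\theta)^i:\|\theta\|_\infty\le1\}$. By contraction,
$$\mathfrak R_N\le\frac pN\sup_{\phi_1,\dots,\phi_N}\mathbb E\Big\|\sum_t\sigma_t\phi_t\Big\|_1\le p\sqrt{d/N}.$$

(c) Use the sets (9) and Lemma B.2.

In (b) and (c), take $T=\lceil\epsilon^{-2}\rceil$ and $N$ such that $\mathfrak R_N\le\epsilon^4$. In (a), take $T=\lceil d\epsilon^{-2}\rceil$. In each case, by (7), a small constant $\epsilon$ makes the expected policy loss at most $\xi/5$. The loss then exceeds $\xi$ with probability at most $1/5$.

To obtain $M$ transitions from one trajectory, wait $\tau\lceil\log_2(10M)\rceil$ steps before each. Their joint law is within $1/10$ in total variation of the independent stationary law. The total failure probability is below $1/3$. $\square$

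## C Proof of Theorem 3.3

### C.1 The case $K=2$

We first make the residuals orthogonal to linear functions. This is the step that uses $\beta^2m>1$.

**Lemma C.1.** *Let $\beta_1^2m>1$. There are a finite probability space, a space $\mathcal V$ of mean-zero functions on it with $\dim\mathcal V\ge2$, and a polytope $\mathcal B\subset\mathcal V$ with $0$ in its interior, such that*
$$\mathcal B\subseteq\beta_1\Pi\,\mathcal N(\mathcal B).$$
*Here $\Pi$ is the orthogonal projection onto $\mathcal V$.*

*Proof.* The parameters $\eta>0$ and $T\in\mathbb N$ are chosen below. Let $n=m^T$ and $t=\sqrt{\eta n}$. Take independent uniform variables $\iota\in\{0,1\}$, $J\in[n]$ and $z\in\{\pm1\}^{4n}$. Put $I_i=\mathbf 1\{\iota=i\}$.

For a pair $\alpha=(l,l')$ with $l\le2n<l'$, let $\chi_\alpha=z_lz_{l'}$. There are $4n^2$ such pairs, so we can enumerate them as $\alpha[j,l]$ with $(j,l)\in[n]\times[4n]$. Define
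$$F^i_{\alpha[j,l]}=I_i\,\chi_{\alpha[j,l]}+t\,I_{1-i}\,\mathbf 1\{J=j\}\,z_l.\tag{10}$$

Identify $[n]$ with the leaves of a complete $m$-ary tree. Let $B$ be the set of leaves below a vertex at depth $k$. For $i\in\{0,1\}$, a pair $\alpha$ and a sign $s$, define
$$
\begin{aligned}
G_B=G_B^{i,\alpha,s}&=I_i\mathbf 1\{J\in B\}(1+s\chi_\alpha)+m^{-k}I_{1-i}(1+sF^i_\alpha)\\
&=m^{-k}(1+sF_\alpha^i)+I_i\big(\mathbf 1\{J\in B\}-m^{-k}\big)(1+s\chi_\alpha).
\end{aligned}\tag{11}
$$
Let $\mathcal V$ be the span of all the centered functions $G_B-\mathbb EG_B$. At the root, the centered function is $sF_\alpha^i$.

The summands in (10), over all indices, are mutually orthogonal. They are also orthogonal to the last term in (11). The two summands of each $F^i_\alpha$ have squared norms $1/2$ and $\eta/2$. For $\alpha\ne\alpha'$, the character $\chi_\alpha\chi_{\alpha'}$ differs from $1$, from every $z_l$ and from every $\chi_{\alpha''}$. Every function in $\mathcal V$ has mean zero given $\iota$. Consequently,
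$$\Pi I_i=0,\qquad\Pi(I_i\chi_\alpha\chi_{\alpha'})=0,\qquad\Pi(I_{1-i}F_\alpha^i)=\frac\eta{1+\eta}F_\alpha^i.\tag{12}$$

For $k<T$, take the maximum over the children $B'$ of $B$. Since $1+s\chi_\alpha\ge0$,
$$G_B=\max_{B'}G_{B'}+(m^{-k}-m^{-k-1})I_{1-i}(1+sF^i_\alpha).\tag{13}$$

For a leaf $B=\{j\}$ and $\alpha=(l,l')$, put $\alpha'=\alpha[j,l]$ and $\alpha''=\alpha[j,l']$. The identity $|v+v'|=1+vv'$ for signs $v,v'$ gives
$$G_{\{j\}}=\frac1t\big|F^{1-i}_{\alpha'}+sF^{1-i}_{\alpha''}\big|-\frac1tI_{1-i}(1+s\chi_{\alpha'}\chi_{\alpha''})+m^{-T}I_{1-i}(1+sF_\alpha^i).\tag{14}$$

Set $c_0=1$, $c_T=(2/t+\eta m^{-T})/\beta_1$, and $c_k=(c_{k+1}+\eta m^{-k})/\beta_1$ for $1\le k<T$. Then
$$\frac{c_1+\eta}{\beta_1}=\frac2{\beta_1\sqrt\eta\,(\beta_1\sqrt m)^T}+\frac\eta{\beta_1}\sum_{k=0}^T(\beta_1m)^{-k}.$$
Because $\beta_1\sqrt m>1$, we can make this at most $1$ by choosing first $\eta$ small and then $T$ large.

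Let $\mathcal B$ be the convex hull of all the functions $\Pi G_B/c_k$, where $k$ is the depth of $B$. The set $\mathcal N(\mathcal B)$ is convex and contains $0$ and $\pm F^i_\alpha$. The maximum in (13) lies in $c_{k+1}\mathcal N(\mathcal B)$, and the first term of (14) lies in $(2/t)\mathcal N(\mathcal B)$.

By (12), the other terms of (13) and (14) project to $\lambda sF^i_\alpha$ with $0\le\lambda\le\eta m^{-k}$. Hence $\Pi G_B\in\beta_1c_k\Pi\mathcal N(\mathcal B)$ at every depth, which proves the inclusion.

Finally, for fixed $i,\alpha,k$, the sum of $G_B^{i,\alpha,s}$ over $B$ and $s$ is constant. The generators of $\mathcal B$ therefore sum to zero. Since they span $\mathcal V$, the origin is an interior point. $\square$

We will use the following observation several times.

**Kink argument.** Consider finitely many continuous piecewise affine functions $f_x$. Suppose that each has a kink along a hyperplane along which no other has a kink. If the $g_x$ are polynomials and $\sum_xg_xf_x$ is a polynomial, then every $g_x$ is zero. To see this, subtract the polynomial identities that hold on the two sides of a generic point of the kink of $f_x$. This gives $g_x\ell=0$ for a nonzero affine function $\ell$.

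**Construction.** Given $\beta^2m>1$, choose $m^{-1/2}<\beta_1<\beta_2<\beta$ and write $\beta_2=(1-\zeta)\beta$. Apply Lemma C.1.

An orthonormal basis of $\mathcal V$ defines a random vector $y$ with mean zero and identity covariance. It identifies $\mathcal V$ with the linear functions of $y$, and $\Pi N=\mathbb E[Ny]^\intercal y$. Choose finitely many $N_j\in\mathcal N(\mathcal B)$ whose projections are the vertices of $\mathcal B/\beta_1$.

Mix the law of $y$ with a small multiple of the standard Gaussian. This gives a law $P_1$ with full support and the same mean and covariance. Let $\Pi_1$ be the corresponding projection. If the multiple is small enough, $\mathcal B/\beta_2$ lies in the interior of $\operatorname{conv}\{\Pi_1N_j\}$.

Now add coordinates $S\in\mathbb R$ and $w\in\mathbb R^2$, and let
$$\mathcal X=\{S+f(y):f\text{ a vertex of }\mathcal B\}\cup\{S\pm2w_1,\ S\pm2w_2\}.$$
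Write each $x\in\mathcal X$ as $S+f_x(y)+\lambda_x(w)$.

Choose nonzero linear functions $\ell_x(y)$ with $\pm\ell_x\in\mathcal B$. Take their kernels to be distinct, and different from the kink hyperplanes of the $N_j$. For small $\vartheta>0$, the interior property provides $N'_x\in\operatorname{conv}\{N_j\}$ such that
$$H_x=(1-\vartheta)N_x'+\vartheta|\ell_x|\quad\text{satisfies}\quad\beta_2\Pi_1H_x=f_x.$$
Subtract a constant from $H_x$ so that its $P_1$-mean is zero. Then $\rho_x=f_x-\beta_2H_x$ is $P_1$-orthogonal to all affine functions.

Next choose orthonormal bases $(e_x,e_x')$ of $\mathbb R^2$ such that no two of all these vectors are parallel. Put
$$M_x(w)=\tfrac12\big(|e_x^\intercal w|+|e_x'^\intercal w|\big),\qquad N_x=S+(1-\zeta)H_x(y)+\zeta M_x(w).$$
Then $N_x\in\mathcal N(\operatorname{conv}\mathcal X)$, and
$$r_x=R_x(S,w)+\rho_x(y),\qquad R_x=(1-\beta)S+\lambda_x(w)-\beta\zeta M_x(w).\tag{15}$$
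The kink argument applies to the family $(\rho_x)$ and to the family $(M_x)$.

**Lemma C.2.** *If the $h_x$ are quadratic forms in $(S,w)$ and $\sum_xh_xR_x\ge0$ everywhere, then every $h_x$ is zero.*

*Proof.* Write $h_x=a_xS^2+b_x(w)S+c_x(w)$ and $L_x=\lambda_x-\beta\zeta M_x$. For fixed $w$, the sum is a nonnegative polynomial of degree at most three in $S$. Its cubic coefficient vanishes, so $\sum_xa_x=0$.

Its quadratic coefficient, $\sum_xa_xL_x+(1-\beta)\sum_xb_x$, is then nonnegative. All the $M_x$ have the same average $\bar M$ over the unit circle, so this coefficient has average zero there. By continuity and homogeneity it vanishes identically. The kink argument gives $a_x=0$.

The linear coefficient, $\sum_xb_xL_x+(1-\beta)\sum_xc_x$, must now vanish too. Thus $b_x=0$ and $\sum_xc_x=0$.

We are left with $\sum_xc_xL_x\ge0$. Each $M_x$ is invariant under a quarter turn, so the circle average of $c_xM_x$ is $\frac12\bar M\operatorname{tr}c_x$. The average of $c_x\lambda_x$ is zero. Hence the remaining sum has average zero and vanishes identically. The kink argument gives $c_x=0$. $\square$

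**Lemma C.3.** *If $g_x\in\mathrm{Poly}_2$ and $\sum_xg_xr_x\ge0$ everywhere, then every $g_x$ is zero.*

*Proof.* Write the quadratic part of $g_x$ as $h_x(S,w)+k_x(y;S,w)+l_x(y)$, where $k_x$ is bilinear. Scaling all variables to infinity gives
$$\sum_x(h_x+k_x+l_x)\big(R_x+\rho^\infty_x(y)\big)\ge0,\qquad\rho_x^\infty(y)=\lim_{t\to\infty}\rho_x(ty)/t.$$

At $y=0$, Lemma C.2 gives $h_x=0$.

Replace $y$ by $\delta y$, divide by $\delta$, and let $\delta\downarrow0$. This gives $\sum_xk_xR_x\ge0$. The left side is odd in $y$, so it vanishes, and the kink argument gives $k_x=0$.

Dividing by $\delta^2$ instead now gives $\sum_xl_x(y)R_x\ge0$. Lemma C.2, applied for fixed $y$ to the forms $l_x(y)S^2$, gives $l_x=0$.

Thus $g_x=g'_x(y)+g_x''(S,w)$, with $g'_x$ affine and $g''_x$ linear. At $(S,w)=0$ we have $\sum_xg'_x\rho_x\ge0$. This function has $P_1$-mean zero, and $P_1$ has full support. So it vanishes, and $g'_x=0$.

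Finally, scaling $(S,w)$ to zero gives $\sum_xg''_x\rho_x\ge0$. This function is odd in $(S,w)$, so it vanishes, and $g''_x=0$. $\square$

*Proof of Theorem 3.3 for $K=2$.* Let $\Psi$ be the vector of all functions $gr_x$, where $g$ ranges over monomials of degree at most two. By Lemma C.3, no nonzero linear functional is nonnegative on the range of $\Psi$. The convex cone generated by this range is therefore the whole space.

In particular, the Gaussian mean of $-\Psi$ is a finite nonnegative combination $\sum_j\alpha_j\Psi(v_j)$. Add the atoms $\alpha_j\delta_{v_j}$ to the standard Gaussian measure and normalize. The resulting law has full support and satisfies (ii). Property (iii) follows from full support and the kink argument. An affine change of coordinates gives (i) and preserves everything else. $\square$

### C.2 The case $K\ge4$

**Lemma C.4.** *There are $Y\ge1$ and $C$, depending only on $K$, and a symmetric law $\nu$ with support $[-Y,Y]$, such that the following holds. For $t>Y$ and $n\ge Ct^K$, there are laws $\nu_\lambda$ on $\mathbb R^n$, indexed by $\lambda\in\{Y\}\cup[t,2t]$, with these properties.*

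*(a) Each $\nu_\lambda$ has standard Gaussian moments up to order $K+1$, and $\nu_Y=\nu^{\otimes n}$.*

*(b) For $\lambda\ge t$, we have $\|v\|_\infty=\lambda$ almost surely under $\nu_\lambda$, and the support contains $\{\lambda\}\times[-Y,Y]^{n-1}$.*

*Proof.* No nonzero nonnegative polynomial has Gaussian mean zero. The vector of the first $K$ Gaussian moments is therefore interior to the convex hull of finitely many points $(v,\dots,v^K)$, with $|v|\le Y$ say.

Hence there is $\varepsilon_0>0$ with the following property. Whenever $\lambda\ge Y$ and $0\le\omega\lambda^K\le\varepsilon_0$, there is a symmetric law $\nu'$ on $[-Y,Y]$ such that
$$(1-\omega)\nu'+\tfrac\omega2(\delta_\lambda+\delta_{-\lambda})$$
has Gaussian moments up to order $K$. We can take $\nu'$ to be a fixed positive multiple of the uniform law plus atoms whose weights depend continuously on $(\omega,\lambda)$. The case $\omega=0$ defines $\nu$.

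For $\lambda\in[t,2t]$, take $\omega=(K+1)/n$, which is admissible if $C$ is large. Let $B$ be the $\mathrm{Binomial}(n,\omega)$ mass function, and set
$$B'(i)=B(i)-(-1)^i\binom{K+1}iB(0).$$
This is nonnegative, because $B(i)/B(0)\ge\binom ni\omega^i\ge\binom{K+1}i$. It has the same moments as $B$ up to order $K$. Also $B'(0)=0$ and $B'(1)>0$.

Choose a uniformly random subset of $[n]$ whose size has law $B'$. Its membership indicators are $K$-wise independent with mean $\omega$. Give the coordinates in the subset independent uniform values $\pm\lambda$, and draw the other coordinates independently from $\nu'$. The moments up to order $K$ are then Gaussian. Those of the odd order $K+1$ vanish by symmetry. $\square$

*Proof of Theorem 3.3 for $K\ge4$.* Take $t=48Y/\beta$ and $n=\lceil Ct^K\rceil$. For a suitable $C_K$, the condition $\beta^Km>C_K$ implies $m\ge4n+1$.

By [7], there is a $4n$-regular graph with girth greater than $K+1$. Let it have $L$ vertices, and hence $2nL$ edges. Label the edges $e(a,s)$, with $a\in[n]\times[L]$ and $s=\pm1$. The coordinates of our system form two $n\times L$ arrays $y^0,y^1$, whose columns are indexed by the vertices.

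*The law $P$.* Draw independent levels $\lambda_l$, $l\in[L]$. Each equals $Y$ with probability $1/2$ and is otherwise uniform on $[t,2t]$. For an edge $e$, put $\chi_e=1$ if exactly one endpoint has level $Y$, and $\chi_e=-1$ otherwise.

Draw a uniform $\iota\in\{0,1\}$. Given $\iota$ and the levels, draw the following independently:

- column $l$ of $y^{1-\iota}$, from $\nu_{\lambda_l}$;
- entry $a$ of $y^\iota$, from $\big[1+(\chi_{e(a,1)}-\chi_{e(a,-1)})\frac v{2Y}\big]\nu(dv)$.

A product of between $1$ and $K+1$ distinct $\chi_e$ has mean zero, because the edges form a forest. Given $\iota$, any $K+1$ entries of $y^\iota$ are thus independent with law $\nu$. Together with Lemma C.4(a), this shows that the moments up to order $K+1$ are Gaussian, even given $\iota$. This proves (i).

*The residuals.* Let $\mathcal X=\{sy^i_a\}$. For $x=sy_a^i$ with $e=e(a,s)=\{l,l'\}$, let $\Delta_x$ be the maximum of $Y$ and the absolute values of the entries in columns $l,l'$ of $y^{1-i}$. This is a maximum of $4n+1$ functions in $\operatorname{conv}\mathcal X+\mathbb R$.

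Almost surely, $\Delta_x=\max(\lambda_l,\lambda_{l'})$ if $\iota=i$, and $\Delta_x=Y$ otherwise. Moreover,
$$A:=\mathbb E[\chi_e\max(\lambda_l,\lambda_{l'})]=\frac t3-\frac Y4\ge\frac{4Y}\beta.$$

Let $g$ be a monomial of degree at most $K$. Given $\iota=i$ and the levels, its expectation expands into products of at most $K$ distinct $\chi_{e'}$, with coefficients that do not depend on the levels.

A nonempty product can correlate with $\max(\lambda_l,\lambda_{l'})$ only if all its odd-degree vertices lie in $\{l,l'\}$. Its edges must then form a path from $l$ to $l'$. By the girth condition, this path is $e$ itself. The coefficient of $\chi_e$ in the expansion is $\mathbb E_P[xg]/(2Y)$. Therefore
$$\mathbb E_P[(\Delta_x-\mathbb E_P\Delta_x)g]=\frac A{4Y}\mathbb E_P[xg].$$

Put $N_x=\frac{4Y}{\beta A}(\Delta_x-\mathbb E_P\Delta_x)$. It lies in $\mathcal N(\operatorname{conv}\mathcal X)$, since its coefficient is at most one and $0\in\operatorname{conv}\mathcal X$. The last display gives (ii).

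*Property (iii).* Fix $x$ as above, and define two open subsets of the support of $P$.

- In the first, every column of $y^{1-i}$ other than $l,l'$ has its first entry in its own subinterval of $(3t/2,2t)$, these subintervals being disjoint. All other coordinates lie in $(-Y,Y)$.
- The second differs only in that the first entry $v$ of column $l$ lies in $(t,3t/2)$.

For $x'\ne x$, the function $\Delta_{x'}$ is given by the same affine formula on both sets. The function $\Delta_x$ equals $Y$ on the first and $v$ on the second. Subtracting the two resulting polynomial identities gives $g_x\cdot(v-Y)=0$. Thus every $g_x$ is zero, and so is $g_0$. $\square$

## D Proof of Theorem 3.4

Choose $\beta<\gamma$ with $\beta^Km>C_K$, and take a blind system on $\mathbb R^c$ from Theorem 3.3. We first encode its hidden vector by literals. For $z\in\{\pm1\}^{c\times M}$, let $y(z)\in\mathbb R^c$ be the vector of row sums divided by $\sqrt M$.

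**Lemma D.1.** *For some $M$, there are a distribution $\mathcal D_0$ on $\{\pm1\}^{c\times M}$ and $\varepsilon>0$ such that, for every $x\in\mathcal X$ and $\sigma=\pm1$,*
$$\mathcal D_{x,\sigma}(z)=\mathcal D_0(z)\big(1+\sigma\varepsilon\,r_x(y(z))\big)$$
*is a $K$-wise uniform probability distribution with full support.*

*Proof.* Let $\Psi$ list first the nonconstant monomials of degree at most $K$. Let it then list the functions $gr_x$, for all monomials $g$ of degree at most $K$.

The point $\mathbb E_P\Psi$ is interior to the convex hull of the range of $\Psi$. Otherwise a supporting hyperplane would give a nontrivial combination $g_0+\sum_xg_xr_x\ge0$ with $P$-mean zero, contradicting (iii). So $\mathbb E_P\Psi$ is interior to the hull of finitely many points $\Psi(v_j)$.

Let $U_M$ be the law of $y(z)$ for uniform $z$. Let $\psi_M$ consist of the $U_M$-means of the monomials, followed by zeros. As $M\to\infty$, three things hold:

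- $\psi_M\to\mathbb E_P\Psi$, by (i) and (ii);
- $\mathbb E_{U_M}\Psi$ stays bounded;
- the support of $U_M$ contains points converging to each $v_j$.

For small $\vartheta>0$ and large $M$, there is consequently a law $P'$ on the support of $U_M$ such that $P_M=\vartheta U_M+(1-\vartheta)P'$ satisfies $\mathbb E_{P_M}\Psi=\psi_M$.

To sample from $\mathcal D_0$, draw $y\sim P_M$ and then draw $z$ uniformly subject to $y(z)=y$. For a product $z_I$ of at most $K$ coordinates, $\mathbb E[z_I\mid y]$ is a polynomial in $y$ of degree at most $K$, by symmetrization [18]. Hence $\mathbb E_{\mathcal D_0}z_I=0$ for $I\ne\emptyset$, and $\mathbb E_{\mathcal D_0}[r_xz_I]=0$ for all such $I$, including $I=\emptyset$. Any sufficiently small $\varepsilon$ now works. $\square$

**The MDP.** Write $N_x=\mathbb E_{\mathbf f\sim\nu_x}\max_af_a$, where $\nu_x$ is a finitely supported law on $m$-tuples $\mathbf f$ of functions in $\operatorname{conv}\mathcal X+\mathbb R$. Let $\mathcal T$ be the finite set of tuples that occur. For each entry of each tuple, fix a representation
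$$f_a=b+\sum_xp_xx,$$
where $p$ is a probability vector. Put $\kappa=(\gamma-\beta)\varepsilon/|\mathcal X|$.

Fix $u\in\{\pm1\}^n$. The *main states* are the pairs $(C,\mathbf f)$, where $C$ is a clause with $cM$ literals and $\mathbf f\in\mathcal T$. Write $y=y(z)$, where $z$ is the vector of literal values of $C$ under $u$. There are also three *exit states*, $-1,0,1$.

Action $a$ at $(C,\mathbf f)$ earns the reward $\kappa b$ and draws $x\sim p$. Then one of two things happens.

- With probability $\beta/\gamma$, the process moves to $(C,\mathbf f')$ with $\mathbf f'\sim\nu_x$.
- Otherwise it draws a uniform $x^\circ\in\mathcal X$ and a sign $\sigma$ with mean $\varepsilon r_{x^\circ}(y)$. It moves to the exit state $\sigma$ if $x^\circ=x$, and to the exit state $0$ if not.

At an exit state $j$, every action earns $j$. The process then restarts from the law $\mu_0$, under which $C$ is planted with distribution $\mathcal D_0$ and $\mathbf f$ is uniform on $\mathcal T$. The trajectory also begins from $\mu_0$.

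**Lemma D.2.** *After its rewards are scaled by a constant, this MDP satisfies Assumptions 2.1 and 2.2 with $d=n+1$ and $\theta^*=(1,u)$. The features do not depend on $u$, and $\tau$ depends on neither $n$ nor $u$.*

*Proof.* Let $c_1,c_2$ solve
$$(1-\beta)c_1=(\gamma-\beta)c_2,\qquad c_2=\gamma\big(c_1+\kappa\,\mathbb E_{\mu_0}\max_af_a(y)\big).$$
The solution exists because $\gamma(\gamma-\beta)<1-\beta$, and it depends on neither $n$ nor $u$. We claim that
$$Q^*((C,\mathbf f),a)=c_1+\kappa f_a(y),\qquad Q^*(j,a)=c_2+j.\tag{16}$$

The Bellman equation at an exit state is the equation for $c_2$. At a main state, its right side is
$$\kappa b+\beta\Big(c_1+\kappa\sum_xp_xN_x(y)\Big)+(\gamma-\beta)c_2+\kappa\sum_xp_xr_x(y).$$
Since $r_x+\beta N_x=x$, this equals $c_1+\kappa f_a(y)$. So (16) holds.

The vector $y$ is linear in $u$. Define $\phi(s,a)$ as the coefficient vector of (16), viewed as an affine function of $u$. It has at most $cM+1$ nonzero entries, all bounded by a constant. Scaling the rewards, and with them the features, gives $|\mathcal R|\le1$ and Assumption 2.1.

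The chain is irreducible, since $\mu_0$ has full support on the main states and every exit state can be reached. From any state, the third step is a restart with probability bounded below by a constant. This gives aperiodicity and a constant bound on the mixing time. $\square$

Define the *null MDP* in the same way, except that $C$ is a uniformly random clause and $\sigma$ is a uniform sign. Let $v_0$ and $v_1$ be the optimal values of the null and planted MDPs, averaged over their restart laws. Neither depends on $n$ or $u$.

**Lemma D.3.** *We have $v_1>v_0$.*

*Proof.* In the null MDP the clause is irrelevant, so some optimal deterministic policy depends only on $\mathbf f$. Since $\mathbb E_{\mathcal D_0}r_x=0$, this policy also has value $v_0$ in the planted MDP. Hence $v_1\ge v_0$.

Suppose that $v_1=v_0$. Since $\mu_0$ has full support, the policy is then optimal at every main state. By (16), each tuple has one entry that attains the maximum for all $y$ in the support of $P_M$. On this support, each $N_x$ therefore agrees with an element of $\operatorname{conv}\mathcal X+\mathbb R$.

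It follows that $r_x$ is affine on the support. Being orthogonal to affine functions, it is zero there. The support affinely spans $\mathbb R^c$, so $\max_x|\nabla x|\le\beta\max_x|\nabla x|$. This is impossible, because some $x$ is nonconstant. $\square$

*Proof of Theorem 3.4.* Let $\mathcal D$ be the product of the $2|\mathcal X|$ distributions $\mathcal D_{x,\sigma}$. It has constant arity and full support, and it is $K$-wise uniform. A clause for $\mathcal D$ consists of one group of literals for each pair $(x,\sigma)$.

Given a list of such clauses, we simulate an environment as follows. At each restart, draw $(x^\circ,\sigma)$ uniformly and keep it private. Let $C$ be the corresponding group of the next unused clause. Run the transitions described above, using the stored $(x^\circ,\sigma)$ at the exit. The simulation does not use $u$, and it consumes at most one clause per transition, plus one to start.

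Suppose that the clauses are planted. By Lemma D.1, $C$ is planted with distribution $\mathcal D_0$. Given $C$, the variable $x^\circ$ is uniform and $\sigma$ has conditional mean $\varepsilon r_{x^\circ}(y)$. Nothing else observed before the exit depends on this pair. The simulation is thus exactly the planted MDP, whatever rule chooses the actions. If the clauses are uniformly random, the simulation is exactly the null MDP.

The stationary probability $\omega>0$ of the exit states depends only on $\beta/\gamma$, and $\mu\ge\omega\mu_0$. Set
$$\xi=\omega(v_1-v_0)/4.$$

Suppose that a polynomial-time learner has accuracy $\xi$ with $O(d^{(K+1)/2-\eta})$ transitions. We may take $\eta<1$. Run it in the simulation, and reject if it exceeds its time or sample bound. Then estimate the value of its output policy from the restart law, to within $(v_1-v_0)/8$ with probability $0.95$. This takes a constant number of truncated rollouts on new clauses. Accept if the estimate exceeds $(v_0+v_1)/2$.

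On planted clauses, with probability at least $2/3$ the policy has value at least $v_1-(v_1-v_0)/4$. We therefore accept with probability at least $0.6$. On uniformly random clauses, every policy has value at most $v_0$, so we accept with probability at most $0.05$.

For large $n$, this test uses fewer than $n^{(K+1)/2-\eta/2}$ clauses. It runs in polynomial time, with the constants of the construction hard-wired to polynomially many bits. This contradicts Assumption 3.1. $\square$
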